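\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\oml}{\Omega^\ell}
\newcommand{\omm}{\Omega^m}
\newcommand{\hW}{\widehat W_h}
\newcommand{\tW}{\widetilde W_h}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\ED}{\mathcal E_D}
\newcommand{\Bop}{\mathcal B}
\newcommand{\Rop}{\mathcal R}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[A short analysis of BDDC and FETI-DP for VEM]{A short analysis of BDDC
and FETI-DP for the two-dimensional Virtual Element Method}
\author{Claude}
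\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the condition number bound
$C(1+\log(Hk^2/h))^2$ of Bertoluzza, Pennacchio and Prada for BDDC and FETI-DP,
applied to a planar diffusion problem discretized by virtual elements of order
$k$. Elements and subdomains are shape regular, the decomposition is
geometrically conforming, and the coefficient may jump arbitrarily between
subdomains. As in their work, $C$ depends on the stability constants of the
discrete bilinear form and on the variation of the coefficient within a
subdomain. The proof uses one Hardy inequality on a triangle, at two scales.
It needs no fractional Sobolev space, no discrete Sobolev inequality, and no
$k$-uniform extension theorem.
\end{abstract}

\maketitle

\section{Introduction}

Polygonal meshes make complicated geometries easier to discretize, and the
virtual element method (VEM) \cite{basicVEM} provides conforming spaces of any
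order on them. The resulting linear systems become ill conditioned when the
mesh is refined or the order is raised. Two standard remedies are Balancing
Domain Decomposition by Constraints (BDDC) \cite{Dohrmann} and Dual-Primal
Finite Element Tearing and Interconnecting (FETI-DP) \cite{Farhat}. Their
theory was developed for finite elements \cite{MT,MDT,TW} and brought to the
VEM by Bertoluzza, Pennacchio and Prada \cite{BPP}. It now also covers virtual
elements in three dimensions \cite{BPP3}, virtual elements for the Stokes
equations \cite{BeSc}, and hybrid polytopal methods \cite{BDMT}.

The main result of \cite{BPP} (Corollary 4.3 there) is that, in the plane, both
preconditioned operators have condition number at most
\[
C\,(1+\log(Hk^2/h))^2 .
\]
Here $H$ is the size of the subdomains, $h$ that of the elements, and $k$ the
order. The proof compares the Schur complement with the $H^{1/2}$ seminorm,
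through a virtual Scott--Zhang operator that has to be stable uniformly in $k$.
It then obtains an $H^{1/2}_{00}$ estimate from interpolation of operators,
the behaviour of the embedding $H^s\subset H^s_0$ as $s\uparrow1/2$, the norm
equivalences on Gauss--Lobatto grids of \cite{Canuto}, and a discrete Sobolev
inequality. The closest analyses of other discretizations use tools of the
same kind. The $p$-explicit theory for splines \cite{ST} combines a discrete
extension theorem, an embedding in $L^\infty$ and a localization of the
$H^{1/2}$ seminorm. The analysis of linear elements in \cite{KRW} stays in
$H^1$, but needs a discrete Sobolev inequality and an extension theorem. Its
edge lemma is carried to high order in \cite{BKLW} with the further help of a
$k$-uniform degree reduction operator.

Here we prove the bound without these tools, see Theorem \ref{thm:main}. We
assume shape regular elements, a stable discrete form, and a geometrically
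conforming decomposition into shape regular subdomains, on each of which the
coefficient is comparable to a constant. The condition we put on the shape of
the subdomains is not listed in \cite{BPP}. Section \ref{sec:assumptions} shows
that it follows from an inequality used there, and that the bound is false if
it is simply dropped. Besides basic facts about $H^1$, we quote only the
inverse inequality for polynomials on an interval and the Scott--Zhang operator
for \emph{linear} elements on triangles.

As usual, the task is to lift into a subdomain the jump across one of its edges
$E$. A Hardy inequality, whose logarithm is just $\int_\varepsilon^1dt/t$,
allows us to cut off a function on a triangle. On a triangle with base $E$,
this gives a lifting $z_E$ of the jump, which is not discrete. On the similar
triangles based on the mesh edges in $E$, it gives a lifting $b$ of the high
order part of the jump. Then $z_E-b$ has a piecewise linear trace, which the
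linear Scott--Zhang operator $\Pi$ preserves. So
\[
\Pi(z_E-b)+b
\]
lifts the jump and is a polynomial on every mesh edge, and this is all that the
VEM requires. Both cut-offs act on the same function, so their costs are added
and not multiplied.

Several ingredients are borrowed. Lemma \ref{lem:hardy} is an interior form of
the edge estimates of \cite{BPS,BCMP}. Its proof truncates the classical
dilation proof of Hardy's inequality, and treats the corner by an inverse
inequality, as is customary (see \cite[Lemma 4.15]{ST}). Cut-off functions with
a singular gradient appear in \cite{DSW,KRW}. Splitting a trace into a
piecewise linear part and edge bubbles is common in $p$ and $hp$ substructuring
\cite{BCMP,Ainsworth}, and the passage from a subtriangulation to the virtual
space is as in \cite{MRR}. The algebraic reduction and the treatment of the
coefficient are the usual ones \cite{MS,TW,BPP}. To our knowledge, what is new
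is the two-scale construction above and the shorter proof that results.

Section \ref{sec:vem} describes the discretization and Section \ref{sec:dd} the
two preconditioners. Section \ref{sec:analysis} contains the proof.

\section{The virtual element method}\label{sec:vem}

We write $\|\cdot\|_{0,D}$ for the unscaled $L^2(D)$ norm, and
$|u|_{1,D}=\|\nabla u\|_{0,D}$. The model problem is
\[
-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\partial\Omega,
\]
where $\Omega\subset\mathbb R^2$ is a polygonal domain and $\rho$ lies between
two positive constants. Let $\Th$ be an edge-to-edge tessellation of $\Omega$
into simple polygons $K$, of diameter $h_K$.

\begin{assumption}\label{ass:mesh}
For some $\gamma_0,\gamma_1>0$ and all $K\in\Th$:
\begin{enumerate}[(i)]
\item $K$ is star-shaped with respect to a ball of radius $\gamma_0h_K$;
\item distinct vertices of $K$ are at least $\gamma_1h_K$ apart.
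\end{enumerate}
\end{assumption}

Let $k\ge1$, and let $\mathbb P_k$ denote the polynomials of degree at most
$k$, with $\mathbb P_{-1}=\{0\}$. The virtual element spaces are
\begin{gather*}
\mathbb B_k(\partial K)=\{v\in C^0(\partial K):\ v|_e\in\mathbb P_k
\text{ for each edge $e$ of $K$}\},\\
V^{K,k}=\{v\in H^1(K):\ v|_{\partial K}\in\mathbb B_k(\partial K),\
\Delta v\in\mathbb P_{k-2}\},\\
V_h=\{v\in H^1_0(\Omega):\ v|_K\in V^{K,k}\text{ for all }K\in\Th\}.
\end{gather*}
The discrete bilinear form is a sum $a_h=\sum_Ka_h^K$ of symmetric local forms.
Their construction \cite{basicVEM} matters here only through its stability.

\begin{assumption}\label{ass:stab}
For some $c_0,c_1>0$, all $K\in\Th$ and all $v\in V^{K,k}$,
\[
c_0\int_K\rho|\nabla v|^2\le a_h^K(v,v)\le c_1\int_K\rho|\nabla v|^2 .
\]
\end{assumption}

Joining the vertices of each $K$ to the centre of its ball gives a conforming
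\emph{auxiliary triangulation}. The triangle based on an edge $e$ of $K$ has
sides at most $h_K$, base at least $\gamma_1h_K$, and height at least
$\gamma_0h_K$, because the ball lies on one side of the line through $e$. Hence
all its angles have sine at least $\gamma_0\gamma_1$, and the two angles
adjacent to $e$ have sine at least $\gamma_0$.

These are the two results that we quote.

\begin{proposition}[{\cite[Theorem 3.91]{Schwab}}]\label{prop:inverse}
There is an absolute constant $C$ such that
$\|p'\|_{0,(0,\delta)}\le Ck^2\delta^{-1}\|p\|_{0,(0,\delta)}$ for all
$p\in\mathbb P_k$ and $\delta>0$.
\end{proposition}

\begin{proposition}[\cite{SZ}]\label{prop:SZ}
Let $D$ be a simple polygon with a conforming triangulation. There is a linear
map $\Pi$ from $H^1(D)$ to the continuous piecewise linear functions such that
$|\Pi u|_{1,D}\le C|u|_{1,D}$, where $C$ depends only on the smallest angle of
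the triangulation. If the trace of $u$ is continuous, and linear on each
boundary edge of the triangulation, then $\Pi u=u$ on $\partial D$.
\end{proposition}

\section{Domain decomposition for virtual elements}\label{sec:dd}

Let $\Omega$ be partitioned into simple polygons $\oml$, each a union of
elements. We call \emph{macro-edges} the edges of the subdomains that do not
lie on $\partial\Omega$, and \emph{cross points} their vertices that do not lie
on $\partial\Omega$. Given $\tau>0$ and a segment $I$, we denote by $T_I$ an
open isosceles triangle with base $I$ and height $\tau|I|/2$. There is one such
triangle on each side of $I$.

\begin{assumption}\label{ass:dd}
For some $\gamma_2,\tau>0$:
\begin{enumerate}[(i)]
\item the boundaries of two subdomains are disjoint, or meet in a common
vertex, or meet in a common edge;
\item distinct vertices of $\oml$ are at least $\gamma_2\diam\oml$ apart;
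\item $\oml$ contains a triangle $T_E$ for each of its macro-edges $E$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:rho}
There are $\gamma_3\ge1$ and numbers $\rho_\ell>0$ with
$\gamma_3^{-1}\rho_\ell\le\rho\le\gamma_3\rho_\ell$ on $\oml$.
\end{assumption}

Item (ii) is used only to bound the number of edges of a subdomain. Item (iii)
is our form of shape regularity. It remains true when $\tau$ is decreased, so
we take $\tau\le\gamma_0<1$. The base angles of $T_I$ are then no larger than
those of the auxiliary triangles, so that
\begin{equation}\label{Te}
\text{each $K\in\Th$ contains a triangle $T_e$ for each of its edges $e$.}
\end{equation}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on
$\gamma_0,\dots,\gamma_3$, $\tau$, $c_0$ and $c_1$. We set
\[
H=\max_\ell\diam\oml,\qquad h=\min_Kh_K,\qquad \mu=1+\log(Hk^2/h).
\]
For quasi-uniform tessellations and decompositions, $H$ and $h$ are the
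parameters of \cite{BPP}. We shall not need quasi-uniformity.

Let $V_h^\ell=V_h|_{\oml}$, $a_h^\ell=\sum_{K\subset\oml}a_h^K$ and
$W_h^\ell=V_h^\ell|_{\partial\oml}$. The discrete harmonic lifting
$\mathcal L_h^\ell w^\ell$ of $w^\ell\in W_h^\ell$ is the minimizer of
$a_h^\ell(v,v)$ among the $v\in V_h^\ell$ with trace $w^\ell$. Let $\tW$ consist
of the $w=(w^\ell)_\ell\in\prod_\ell W_h^\ell$ that are single valued at the
cross points, and $\hW\subset\tW$ of those that are single valued everywhere.
On $\tW$ we define
\[
s(w,v)=\sum_\ell a_h^\ell(\mathcal L_h^\ell w^\ell,\mathcal L_h^\ell v^\ell),
\qquad \|w\|_s^2=s(w,w).
\]
This is a norm. Indeed, if $s(w,w)=0$, then each $w^\ell$ is constant. The
constants agree across macro-edges and vanish on subdomains touching
$\partial\Omega$, so $w=0$. We also use $\|\cdot\|_s$ for the induced operator
norm. Let $\tS:\tW\to\tW'$ be the operator of $s$, let $\Rop:\hW\to\tW$ be the
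inclusion, and let $\hS=\Rop^T\tS\Rop$ be the Schur complement of the discrete
problem.

\subsection*{The BDDC preconditioner}
Fix $\gamma\ge1/2$. The operator $\ED:\tW\to\hW$ averages the values $w^\ell$
at each interface node, with weights proportional to $\rho_\ell^\gamma$. As
$w\in\tW$ is already single valued at the ends of the macro-edges, this means
that
\begin{equation}\label{ED}
\ED w=\frac{\rho_\ell^\gamma w^\ell+\rho_m^\gamma w^m}
{\rho_\ell^\gamma+\rho_m^\gamma}
\qquad\text{on the macro-edge }E=\partial\oml\cap\partial\omm .
\end{equation}
BDDC preconditions $\hS$ with $\mathcal M_{BDDC}=\ED\tS^{-1}\ED^T$.

\subsection*{The FETI-DP preconditioner}
Let $\Sigma_h=\tW/\hW$ be the space of jumps and $\Bop:\tW\to\Sigma_h$ the
quotient map. Since $\ED$ is the identity on $\hW$, the formula
\[
\Bop_D^T\Bop w=w-\ED w
\]
defines a right inverse $\Bop_D^T:\Sigma_h\to\tW$ of $\Bop$. FETI-DP
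preconditions $\Bop\tS^{-1}\Bop^T$ with $\mathcal M_{FETI}=\Bop_D\tS\Bop_D^T$.

\section{Analysis of the preconditioners}\label{sec:analysis}

A known algebraic lemma \cite[Lemma 4.1]{MS} reduces both methods to an
estimate of $w-\ED w$. We include its proof.

\begin{lemma}\label{lem:algebra}
Let $Q:\tW\to Y$ and $P:Y\to\tW$ be linear maps such that $QP$ is the identity
of $Y$. Then the eigenvalues of $(Q\tS^{-1}Q^T)(P^T\tS P)$ lie in
$[1,\|PQ\|_s^2]$.
\end{lemma}

\begin{proof}
As $Q$ is onto, $G=Q\tS^{-1}Q^T$ is symmetric positive definite. For
$\eta\in Y$ put $\eta^*=\tS^{-1}Q^TG^{-1}\eta$. Then $Q\eta^*=\eta$, and
$s(\eta^*,w)=\langle G^{-1}\eta,Qw\rangle$ for all $w\in\tW$. So $\eta^*$ is
$s$-orthogonal to $\ker Q$, that is, it is the preimage of $\eta$ of least
norm, and $\|\eta^*\|_s^2=\langle G^{-1}\eta,\eta\rangle$. The Rayleigh
quotient of $G(P^T\tS P)$ is therefore $\|P\eta\|_s^2/\|\eta^*\|_s^2$, and
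\[
\|\eta^*\|_s\le\|P\eta\|_s=\|PQ\eta^*\|_s\le\|PQ\|_s\|\eta^*\|_s .\qedhere
\]
\end{proof}

The logarithm comes from the next lemma, which is set on the triangle with
unit base
\[
T=\{\mathbf x=(x,y):\ 0<x<1,\ 0<y<g(x)\},\qquad g(x)=\tau\min\{x,1-x\}.
\]

\begin{lemma}\label{lem:hardy}
Let $u\in H^1(T)$ and $0<\delta\le1$. If the trace $v=u(\cdot,0)$ is a
polynomial of degree at most $k$ on $[0,\delta]$, then
\[
\Big\|\frac{u-v(0)}{x}\Big\|_{0,T}\lesssim(1+\log(k^2/\delta))\,|u|_{1,T}.
\]
\end{lemma}

\begin{proof}
We may assume $v(0)=0$. Put $\varepsilon=\delta/k^4$. Note that $tT\subset T$
for $0<t\le1$, and that $|\mathbf x|\le\sqrt2\,x$ on $T$. Integrating along
rays, we get for almost every $\mathbf x\in T$
\[
\frac{|u(\mathbf x)|}{x}\le\frac{|u(\varepsilon\mathbf x)|}{x}
+\sqrt2\int_\varepsilon^1|(\nabla u)(t\mathbf x)|\,dt .
\]
We take $L^2(T)$ norms and change variables in each term. Since
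$\|(\nabla u)(t\,\cdot)\|_{0,T}=t^{-1}|u|_{1,tT}$, Minkowski's inequality gives
\begin{equation}\label{dilation}
\|u/x\|_{0,T}\le\|u/x\|_{0,\varepsilon T}
+\sqrt2\,\log(1/\varepsilon)\,|u|_{1,T}.
\end{equation}
As $\log(1/\varepsilon)\le2\log(k^2/\delta)$, it remains to show that
$\|u/x\|_{0,\varepsilon T}\lesssim|u|_{1,T}$.

The trace and Poincar\'e inequalities, scaled from $T$ to $\delta T$, give a
constant $c$ with $\|v-c\|_{0,(0,\delta)}^2\lesssim\delta|u|_{1,T}^2$. By the
Cauchy--Schwarz inequality and Proposition \ref{prop:inverse}, applied to
$v-c$,
\[
\frac{v(x)^2}{x}\le\|v'\|_{0,(0,\delta)}^2
\lesssim\frac{k^4}{\delta}|u|_{1,T}^2=\frac1\varepsilon|u|_{1,T}^2,
\qquad 0<x<\varepsilon .
\]
The vertical section $J_x$ of $\varepsilon T$ at abscissa $x$ has length at
most $x$. So $u^2\le2v(x)^2+2x\int_{J_x}|\partial_yu|^2dy$ on $J_x$, for almost
every $x$. Dividing by $x^2$ and integrating over $\varepsilon T$, we obtain
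\[
\|u/x\|_{0,\varepsilon T}^2\le2\int_0^\varepsilon\frac{v(x)^2}{x}\,dx
+2|u|_{1,T}^2\lesssim|u|_{1,T}^2 .\qedhere
\]
\end{proof}

This is the estimate needed to cut $u$ off at the two upper sides of a
triangle.

\begin{lemma}\label{lem:cutoff}
Let $I$ be a segment, $u\in H^1(T_I)$ and $0<\delta\le1$. Suppose that the trace
$v$ of $u$ on $I$ is a polynomial of degree at most $k$ on each of the two end
pieces of $I$ of length $\delta|I|$. Let $v_I$ be the linear function that
agrees with $v$ at the ends of $I$. Then some $z_I\in H^1(T_I)$ satisfies
\[
z_I=v-v_I\ \text{ on }I,\qquad z_I=0\ \text{ on }\partial T_I\setminus I,\qquad
|z_I|_{1,T_I}\lesssim(1+\log(k^2/\delta))\,|u|_{1,T_I}.
\]
\end{lemma}

\begin{proof}
Similarities of the plane preserve the $H^1$ seminorm, so let $T_I=T$. Put
\[
q=(1-x)v(0)+xv(1),\qquad \chi=1-\frac{y}{g(x)},\qquad
r=\frac{|u-v(0)|}{x}+\frac{|u-v(1)|}{1-x},
\]
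and $z_I=\chi\,(u-q)$. Almost everywhere in $T$ we have $0\le\chi\le1$ and
\[
|\nabla q|=|v(1)-v(0)|\le r,\qquad |u-q|\le x(1-x)\,r\le\frac{g\,r}{\tau},\qquad
|\nabla\chi|\le\frac{\sqrt2}{g}.
\]
Hence $|\nabla z_I|\le|\nabla u|+(1+\sqrt2/\tau)\,r$. Lemma \ref{lem:hardy},
applied at both ends of $I$, bounds $\|r\|_{0,T}$, and shows that
$z_I\in H^1(T)$ with the stated estimate. The trace is as claimed, because away
from the ends of $I$ the function $\chi$ is Lipschitz, equals $1$ on $I$, and
vanishes on the other two sides.
\end{proof}

We now apply this lemma to a macro-edge and to each mesh edge in it.

\begin{lemma}\label{lem:lifting}
Let $E=\partial\oml\cap\partial\omm$ be a macro-edge, and let
$u^\ell\in V_h^\ell$ and $u^m\in V_h^m$ agree at the ends of $E$. Then some
$\zeta_E\in V_h^\ell$ satisfies
\[
\zeta_E=u^\ell-u^m\ \text{ on }E,\qquad
\zeta_E=0\ \text{ on }\partial\oml\setminus E,\qquad
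|\zeta_E|_{1,\oml}\lesssim\mu\,\big(|u^\ell|_{1,\oml}+|u^m|_{1,\omm}\big).
\]
\end{lemma}

\begin{proof}
We take all triangles on the side of $\oml$, and let $e$ run over the mesh
edges contained in $E$. The triangles $T_e$ are pairwise disjoint subsets of
$T_E$, and by \eqref{Te} each lies in a single element. By Assumption
\ref{ass:dd}(iii), $T_E\subset\oml$ and $\sigma(T_E)\subset\omm$, where
$\sigma$ is the reflection in $E$. So we can define
\[
u=u^\ell-u^m\circ\sigma\in H^1(T_E),\qquad\text{with}\quad
|u|_{1,T_E}\le|u^\ell|_{1,\oml}+|u^m|_{1,\omm}.
\]
Its trace $v=u^\ell-u^m$ on $E$ is continuous, belongs to $\mathbb P_k$ on each
$e$, and vanishes at the ends of $E$.

Since $|e|\ge\gamma_1h$ and $|E|\le H$, Lemma \ref{lem:cutoff} applies to $u$
with $\delta=\gamma_1h/H$, both for $I=E$ and for each $I=e$. The functions
$z_E$ and $z_e$ vanish on the upper sides of their triangles, so their
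extensions by zero belong to $H^1(\oml)$. With $b=\sum_ez_e$ we have
\begin{equation}\label{twoscales}
|z_E|_{1,\oml}^2+|b|_{1,\oml}^2
\lesssim\mu^2\Big(|u|_{1,T_E}^2+\sum_e|u|_{1,T_e}^2\Big)
\le2\mu^2|u|_{1,T_E}^2 .
\end{equation}

As $v_E=0$, the trace of $z_E$ is $v$ on $E$ and zero on
$\partial\oml\setminus E$. The trace of $z_E-b$ is then $v_e$ on each $e$ and
zero elsewhere, so it is continuous and piecewise linear. Let $\Pi$ be the
operator of Proposition \ref{prop:SZ} for the auxiliary triangulation of
$\oml$, and set
\[
z=\Pi(z_E-b)+b .
\]
Then $z=z_E$ on $\partial\oml$, and $|z|_{1,\oml}\lesssim\mu|u|_{1,T_E}$ by
\eqref{twoscales}.

The first term of $z$ is continuous, and linear on every mesh edge. The second
vanishes on every mesh edge except the edges $e\subset E$, where it is the
polynomial $v-v_e$, which is zero at the ends of $e$. Thus
$z|_{\partial K}\in\mathbb B_k(\partial K)$ for each $K\subset\oml$. Let
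$\zeta_E$ be harmonic in each such $K$ and equal to $z$ on $\partial K$. Then
$\zeta_E$ belongs to $V_h^\ell$ and has the required trace, and
$|\zeta_E|_{1,K}\le|z|_{1,K}$ by Dirichlet's principle.
\end{proof}

It remains to sum over the macro-edges.

\begin{lemma}\label{lem:jump}
Every $w\in\tW$ satisfies $\|w-\ED w\|_s\lesssim\mu\,\|w\|_s$.
\end{lemma}

\begin{proof}
Put $u^j=\mathcal L_h^jw^j$ for all $j$, and fix $\ell$. For each macro-edge
$E=\partial\oml\cap\partial\omm$ of $\oml$, take $\zeta_E$ from Lemma
\ref{lem:lifting} and put
$\theta_E=\rho_m^\gamma/(\rho_\ell^\gamma+\rho_m^\gamma)$. By \eqref{ED}, the
function $\zeta^\ell=\sum_E\theta_E\zeta_E\in V_h^\ell$ has trace
$(w-\ED w)^\ell$. Since $\gamma\ge1/2$, we have
$\theta_E^2\le\min\{1,\rho_m/\rho_\ell\}^{2\gamma}\le\min\{1,\rho_m/\rho_\ell\}$.
The number of edges of $\oml$ is bounded, so
\[
a_h^\ell(\zeta^\ell,\zeta^\ell)
\lesssim\sum_E\rho_\ell\theta_E^2|\zeta_E|_{1,\oml}^2
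\lesssim\mu^2\sum_{E=\partial\oml\cap\partial\omm}
\big(\rho_\ell|u^\ell|_{1,\oml}^2+\rho_m|u^m|_{1,\omm}^2\big).
\]
When we sum over $\ell$, each subdomain appears a bounded number of times on
the right. By the minimizing property of the discrete harmonic lifting,
\[
\|w-\ED w\|_s^2\le\sum_\ell a_h^\ell(\zeta^\ell,\zeta^\ell)
\lesssim\mu^2\sum_\ell\rho_\ell|u^\ell|_{1,\oml}^2
\lesssim\mu^2\|w\|_s^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:mesh}, \ref{ass:stab}, \ref{ass:dd} and
\ref{ass:rho}, for all $k\ge1$ and $\gamma\ge1/2$, the spectral condition
numbers satisfy
\begin{align*}
\kappa(\mathcal M_{BDDC}\,\hS)&\le C\,(1+\log(Hk^2/h))^2,\\
\kappa(\mathcal M_{FETI}\,\Bop\tS^{-1}\Bop^T)&\le C\,(1+\log(Hk^2/h))^2 .
\end{align*}
The constant $C$ depends only on the constants in those assumptions. It does
not otherwise depend on $H$, $h$, $k$, the number of subdomains, or the values
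$\rho_\ell$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:algebra} with $(Q,P)=(\ED,\Rop)$ for BDDC, and with
$(Q,P)=(\Bop,\Bop_D^T)$ for FETI-DP. In the second case the two factors appear
in the opposite order, which does not change the eigenvalues. We have
$PQw=\ED w$ and $PQw=w-\ED w$, respectively. In both cases
$\|PQ\|_s\lesssim\mu$ by Lemma \ref{lem:jump}.
\end{proof}

\subsection{Other local spaces and stabilizations}
The constants of Assumption \ref{ass:stab} enter only in Lemma \ref{lem:jump},
and make $C$ proportional to $c_1/c_0$. If this ratio grows with $k$ for a given
stabilization, then the bound grows with it, here as in \cite{BPP}.

The definition of $V^{K,k}$ inside $K$ is used only at the end of the proof of
Lemma \ref{lem:lifting}. Consider any other finite dimensional local spaces in
$H^1(K)$ with trace space $\mathbb B_k(\partial K)$, for which Assumption
\ref{ass:stab} holds. Suppose that each trace has an extension in the local
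space whose Dirichlet energy is at most $A$ times that of its harmonic
extension. The same proof then gives Theorem \ref{thm:main} with $CA$ in place
of $C$.

\subsection{On the shape of the subdomains}\label{sec:assumptions}
The next two remarks are not part of the proof. They compare Assumption
\ref{ass:dd}(iii) with the setting of \cite{BPP}, whose result is described in
\cite{PBPL} as holding for shape regular subdomains.

\begin{remark}
Let $E=[0,|E|]\times\{0\}$, with $\oml$ locally above it, and suppose that
$T_E\not\subset\oml$. Then $\partial\oml$ contains a point $(x_0,y_0)$ with
$0<y_0<\tau d$, where $d=\min\{x_0,|E|-x_0\}$. Any boundary arc from this point
to $(x_0,0)$ has length at least $d$. So (iii) holds whenever any two boundary
points are joined by a boundary arc of length at most $1/\tau$ times their
distance. This covers subdomains that are uniformly Lipschitz after scaling.

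Moreover, (iii) follows from what is used in \cite{BPP}. The proofs of
Proposition 3.5 and Lemma 4.2 there take the harmonic lifting from
$H^{1/2}(\partial\oml)$, and the extension by zero from $H^{1/2}_{00}(E)$, to be
bounded uniformly. That is, each $\varphi\in H^{1/2}_{00}(E)$, extended by
zero, has a lifting $U$ with
$|U|_{1,\oml}\le C_*\|\varphi\|_{H^{1/2}_{00}(E)}$, in the scale invariant
norm. In the situation above, with $\tau<1/2$, let $\varphi$ be the trapezoidal
function equal to $1$ for $|x-x_0|\le d/2$ and to $0$ for $|x-x_0|\ge d$. Its
norm is bounded by an absolute constant. For $y_0<t<d/2$, the upper half circle
of radius $t$ about $(x_0,0)$ meets $\partial\oml\setminus E$, since this curve
joins $(x_0,y_0)$ to the ends of $E$. So, for almost every such $t$, $U$ falls
from $1$ to $0$ along an arc of length at most $\pi t$, and
\[
|U|_{1,\oml}^2\ge\int_{y_0}^{d/2}\frac{dt}{\pi t}
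\ge\frac1\pi\log\frac1{2\tau}.
\]
This is impossible for small $\tau$. Hence (iii) holds with $\tau$ depending
only on $C_*$.
\end{remark}

\begin{remark}
Items (i) and (ii) alone do not suffice. Take $\Omega=(-4,4)\times(0,2)$,
$\rho=1$ and $k=1$, with a mesh of squares of side $1/n$ halved along diagonals
parallel to $y=|x|$. The subdomains are the rectangle $(-1,1)\times(1/n,2)$,
the two triangles with vertices $(\pm1,1/n)$, $(\pm1,2)$, $(\pm(3-1/n),2)$, and
the rest of $\Omega$. All assumptions except (iii) hold uniformly in $n$. Let
the component of $w$ on the rectangle be $1-|x|$ on its lower side and zero on
its other sides, and let all other components vanish. Then $\|w\|_s$ is
bounded, while the channel under the rectangle forces $\|\ED w\|_s^2\ge n/6$.
The Rayleigh quotient in Lemma \ref{lem:algebra} is thus at least of order $n$
at $\eta=\ED w$. It equals $1$ at any nonzero $\eta\in\hW$ that is
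$s$-orthogonal to $\ker\ED$, and such an $\eta$ exists because
$\dim\hW=\dim\ker\ED+2$. So the BDDC condition number grows at least like
$H/h$.
\end{remark}

\end{document}
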